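# SHARP BREAKDOWN BOUNDS FOR LEAST SQUARES AND QUASI-LIKELIHOOD IN REGRESSION WITH BOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the regression function $g(\alpha+\beta^Tx)$, where $g$ is continuous and strictly increasing from 0 to 1, and suppose that all responses, including outliers, lie in $[0,1]$. Least squares has been claimed to have breakdown point $1-1/n$ in this setting. We prove that its replacement breakdown point never exceeds $1/2+1/n$, and we find the sharp limiting constant for every quasi-likelihood estimator with a bounded symmetric loss. We then consider added outliers and count the collapse of a positive slope as breakdown too. As $n\to\infty$, the highest such breakdown point over all data sets is exactly $1/6$ for least squares and exactly $3-2\sqrt2$ for the best symmetric quasi-likelihood. It is below $1/5$ for every quasi-likelihood with a positive continuous variance function, and for scalar $x$ the constant $1/5$ cannot be lowered.

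KEY WORDS: Breakdown function, Explosion, Implosion, Logistic growth curve, Proper scoring rule, Quasi-likelihood.

## 1. INTRODUCTION

This article asks how much robustness is gained when the responses in a nonlinear regression are known to be bounded. Stromberg and Ruppert (1989) defined breakdown through the fitted regression function and showed that one unbounded response breaks down least squares. For bounded monotone models they gave data-dependent bounds on the breakdown points of least median of squares (LMS) and least trimmed squares.

Their final section states that, in their logistic example, least squares breaks down only after $n-1$ points are modified if the modified responses must stay in $[0,1]$. Davies and Gather (2005, Section 4.7) make the corresponding claim in general. They truncate the responses to $[0,1]$, apply least squares, and contrast a breakdown point of $1-1/n$ with that of LMS. If this were so, bounded responses would make high breakdown methods unnecessary.

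Both claims are incorrect. In the example of Stromberg and Ruppert one point suffices, rather than twelve. We determine what can be achieved instead, by least squares and by the other estimators that fit a conditional mean by minimizing a sum of losses.

Our model is
$$E(y\mid x)=h(x,\theta)=g(\alpha+\beta^Tx),\qquad x\in\mathbb R^p,\quad \theta=(\alpha,\beta)\in\mathbb R^{p+1},\tag{1.1}$$
where $g$ is continuous and strictly increasing with limits 0 and 1. The sample $\chi_n$ consists of $n$ points $(x_i,y_i)$ in $\mathbb R^p\times[0,1]$ with $0<\bar y<1$. Outliers may be placed anywhere in $\mathbb R^p\times[0,1]$. Both continuous proportions and binary responses are included.

The closest earlier result is that of Croux, Flandre, and Haesbroeck (2002). They showed that in binary logistic regression added outliers cannot send the maximum likelihood estimator to infinity, although a few can send its slope to zero. Bianco and Yohai (1996) and Croux and Haesbroeck (2003) developed estimators with bounded losses. Lower bounds on asymptotic breakdown points at a given model are available for related estimators (Jana, Roy, Basu, and Ghosh 2025; Valdora and Yohai 2026). Müller and Neykov (2003) treat trimmed likelihoods, and Sakata and White (1995) and Genton and Lucas (2003) give other definitions of breakdown. We know of no earlier sharp upper bounds for bounded losses over all data sets.

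Three borrowed ideas enter the proofs. Stromberg and Ruppert attacked LMS with nearly coincident points having responses 0 and 1. Croux et al. attacked maximum likelihood with remote design points. Schervish (1989) represented the losses used here as mixtures of threshold losses. We show that no sample can resist both attacks well, and we construct samples on which no other attack does appreciably better.

Section 2 defines the estimators and breakdown points. Section 3 gives the bound that replaces $1-1/n$; see Theorem 1. Section 4 gives the trade-off between the two kinds of breakdown and the constants $1/6$, $3-2\sqrt2$, and $1/5$; see Theorems 2 through 4. Section 5 returns to the example. All theorems are proved in the Appendix.

## 2. THE ESTIMATORS AND THEIR BREAKDOWN POINTS

Let $w$ be positive and continuous on $(0,1)$. The quasi-likelihood estimator with variance function $1/w$ (Wedderburn 1974) is a global minimizer of
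$$\sum_i D(y_i,h(x_i,\theta)),\qquad D(y,\mu)=\int_y^\mu(u-y)w(u)\,du.\tag{2.1}$$
Responses 0 and 1 are admitted whenever they give finite $D$. Least squares has $w=1$, and the binomial likelihood has $w(u)=1/\{u(1-u)\}$. Apart from regularity conditions, these are the only losses whose expectation is always minimized at the mean of $y$ (Savage 1971). We call $w$ *symmetric* if $w(u)=w(1-u)$.

The loss is bounded exactly when $w$ is integrable. In that case we scale $w$ to be the density of a random variable $U$ and put
$$\ell_0(\mu)=E[U;\,U\le\mu],\qquad \ell_1(\mu)=E[1-U;\,U>\mu],$$
$$L(y,\mu)=(1-y)\ell_0(\mu)+y\ell_1(\mu),\qquad H(y)=L(y,y)=E\min\{(1-y)U,\ y(1-U)\}.$$
Then $L(y,\mu)=D(y,\mu)+H(y)$, so $L$ may replace $D$ in (2.1). The results depend on $w$ through
$$c=EU,\qquad M=\max(c,1-c),\qquad H^*=\max_y H(y),\qquad \lambda=\frac{E|U-c|}{2c(1-c)}\in(0,1).$$
For symmetric $w$ we have $c=M=1/2$ and $H^*=(1-\lambda)/4$. For least squares, $\lambda=1/2$. The letter $C$ denotes constants depending only on $w$ and $p$.

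A minimizer need not exist when some responses are 0 or 1. Given contaminated samples indexed by $s=1,2,\ldots$, we therefore call $\theta_s=(\alpha_s,\beta_s)$ a *solution sequence* if its objective on the $s$th sample exceeds the infimum by $o(1)$.

The breakdown point $\epsilon_n'$ of Stromberg and Ruppert uses replacement. It is the least $m/n$ for which replacing $m$ points yields a solution sequence and an $x$ such that $h(x,\theta_s)$ tends to an endpoint of $[0,1]$ farthest from the original fitted value at $x$. The breakdown point $\epsilon_n^*$ of Donoho and Huber (1983) asks only that $\theta_s$ be unbounded. Each is set to 1 if no $m$ qualifies. Clearly $\epsilon_n^*\le\epsilon_n'$.

In Section 4 we add outliers, as Croux et al. do. Let the coefficient of interest be $\beta_1$, oriented so that the effect to be preserved is positive. Define

$m_\infty\equiv$ the least number of added points that yields an unbounded solution sequence (*explosion*),

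$m_0\equiv$ the least number of added points that yields a solution sequence with $\liminf\beta_{s1}/(1+\|\beta_s\|)\le0$ (*implosion*).

For scalar $x$, implosion means that the slope is driven to zero or reversed. The *two-sided breakdown point* is
$$\epsilon_n^\pm=\frac{m}{n+m},\qquad m=\min(m_\infty,m_0).$$
It is the least contamination under which the estimate cannot be confined to a compact subset of $\{\theta:\beta_1>0\}$.

Remark: Our results do not depend on conventions about ties or existence. Each upper bound exhibits samples on which *every* solution sequence breaks down, and each lower bound shows that *none* does. If the original responses lie in $(0,1)$, the outliers can be chosen there too, and exact minimizers then exist; see Lemma 3.

## 3. BREAKDOWN OF THE FITTED REGRESSION FUNCTION

**Theorem 1**

Let $w$ be integrable.

(1) For every sample, $\epsilon_n'\le\lambda+C/n$. For symmetric $w$ one may take $C=2$. For least squares and $n\ge2$,
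$$\epsilon_n'\le\frac{\lfloor n/2\rfloor+1}{n}.$$

(2) Suppose that $w$ is symmetric and that no hyperplane contains more than $p$ of the $x_i$. If all $y_i$ are sufficiently close to $1/2$, then $\epsilon_n^*\ge\lambda(n-p)/n$.

For scalar $x$, the highest breakdown point of least squares is therefore $\lfloor n/2\rfloor/n$ or $(\lfloor n/2\rfloor+1)/n$. The first is the value that Stromberg and Ruppert obtain for LMS on well-fitting data.

Application: For the variance function $\{\mu(1-\mu)\}^{1-a}$ with $a>0$, $U$ has a Beta$(a,a)$ distribution, and the sharp constant is
$$\lambda=\frac{\Gamma(a+1/2)}{\sqrt\pi\,\Gamma(a+1)}.\tag{3.1}$$
This is $1/2$ at $a=1$ and $2/\pi$ at $a=1/2$, and it tends to 1 as $a\to0$. The next section shows the price of taking $\lambda$ near 1.

## 4. THE TRADE-OFF BETWEEN EXPLOSION AND IMPLOSION

To resist explosion, a sample must be fitted much better by the model than by any step function. To resist implosion, it must be fitted much better than by any constant. These two requirements compete.

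**Theorem 2**

If $w$ is not integrable, then $m_0\le1$ for every sample. If $w$ is integrable, then for every sample
$$\frac{1-\lambda}{\lambda}\,m_\infty+\frac{M}{H^*}\,m_0\le n+C.\tag{4.1}$$
For least squares, $m_\infty+4m_0\le n+7$.

For symmetric losses, every division of $n$ between the two terms of (4.1) occurs, up to a constant.

**Theorem 3**

Let $w$ be integrable and symmetric, and let $n=k+2N$ with $k,N\ge1$. For every $g$ and $p$ there is a sample with
$$\frac{1-\lambda}{\lambda}\,m_\infty\ge k-C\qquad\text{and}\qquad\frac{M}{H^*}\,m_0\ge 2N-C.$$
It can be chosen to have distinct design points and to lie exactly on a regression function (1.1). Alternatively, it can be chosen to have binary responses.

Define $B(w)=\limsup_{n\to\infty}\sup_{\chi_n}\epsilon_n^\pm$, the limiting two-sided breakdown point on the most favorable data.

**Corollary 1**

If $w$ is not integrable, then $B(w)=0$. If $w$ is integrable and symmetric, then for every $g$ and $p$,
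$$B(w)=\frac{\lambda(1-\lambda)}{1+\lambda}.$$
Thus $B=1/6$ for least squares. The maximum over symmetric $w$ is $3-2\sqrt2\approx.1716$, attained exactly when $\lambda=\sqrt2-1$.

Application: For binary responses, the loss of Bianco and Yohai (1996) has derivative $(\mu-y)w(\mu)$ in $\mu$, where
$$w(\mu)=\frac{\rho'(-\log\mu)}{\mu}+\frac{\rho'(-\log(1-\mu))}{1-\mu}.$$
Corollary 1 applies whenever $\rho$ is bounded and $\rho'$ is positive and continuous, as in Croux and Haesbroeck (2003), because the outliers used for bounded losses are binary. No such $\rho$ improves on the least-squares value of $B$ by as much as $.005$.

An asymmetric loss can do somewhat better.

**Theorem 4**

For every $g$, $p$, and $w$, we have $B(w)<1/5$. For $p=1$ and every $g$,
$$\sup_w B(w)=\frac15.$$
The supremum is approached both by samples lying exactly on a regression function and by binary samples.

Remark: The upper bounds also hold for replacement. Delete $m$ points, keeping $0<\bar y<1$, and apply Lemmas 1 and 2 to the rest. We have not determined the sharp two-sided constants for replacement. Note also that the designs in Theorem 3 are very widely spread, and that ordinary designs may give lower breakdown points.

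The limit $1/5$ concerns a single objective of the form (2.1). It does not cover trimming or leverage weights, and it can be passed by combining two objectives. Let $p=1$. Let $(\hat\alpha^{(1)},\hat\beta^{(1)})$ be the binomial quasi-likelihood estimate, and let $\hat\beta^{(2)}$ be the slope for an integrable symmetric $w$. With $S$ the median absolute deviation of the $x_i$, put
$$\tilde\beta=\operatorname{med}\{\hat\beta^{(1)},\ \hat\beta^{(2)},\ \operatorname{sgn}(\hat\beta^{(2)})/S\},\qquad \tilde\alpha=\hat\alpha^{(1)}+(\hat\beta^{(1)}-\tilde\beta)\operatorname{med}_i x_i.$$
The slope $\tilde\beta$ lies between $\hat\beta^{(1)}$ and $\hat\beta^{(2)}$, so it is consistent when they are.

**Theorem 5**

Let $p=1$, let the original $x_i$ be distinct, and let all responses, original and added, lie in $(0,1)$. Then fewer than $\min(m_0,n-2)$ added points leave $(\tilde\alpha,\tilde\beta)$ in a compact subset of $\{\beta>0\}$, where $m_0$ refers to $w$. On suitable samples its two-sided breakdown point is at least $(1-\lambda)/(3-\lambda)-o(1)$, which is near $1/3$ for small $\lambda$.

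## 5. AN EXAMPLE

Stromberg and Ruppert (1989, Section 5) fit the logistic curve $g(z)=1/(1+e^{-z})$ to these data:

| $x$ | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $y$ | .0219 | .0001 | .1064 | .1738 | .3315 | .4893 | .6899 | .8075 | .9136 | .9999 | .9999 | .9803 | .9998 |

All residuals from $g(.8(x-1))$ are smaller than $.04$ in absolute value. The minimum sum of squares is therefore below $.0208$, which is less than $(.5-.3315)^2$. Hence the least-squares fit is below $1/2$ at $x=0$, and so also at some $x^*>0$.

Now move the single point $(1,.4893)$ to $(1/s,.99)$. As $s\to\infty$, the logistic curve through this point and $(0,.3315)$ tends to a step at 0, and its sum of squares tends to $.18307\ldots$. A curve that rises by at most $.05$ between $0$ and $1/s$ incurs at least $(.6585-.05)^2/2>.185$ at those two points alone.

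For large $s$, the least-squares curve therefore rises by more than $.05$ on $[0,1/s]$. Since $g'\le1/4$, its slope parameter exceeds $s/5$, and its value at $x^*$ tends to 1. Thus $\epsilon_n'=1/13$ rather than $12/13$.

## APPENDIX: PROOFS

Unless stated otherwise, $w$ is integrable. The function $\ell_0$ increases strictly from 0 to $c$, and $\ell_1$ decreases strictly from $1-c$ to 0, so $0\le L\le M$. The unique minimizer of $L(y,\cdot)$ is $y$. Hence $H$ is a minimum of affine functions with slopes in $[-M,M]$. It is concave, has Lipschitz constant $M$, and vanishes at 0 and 1.

Let $q^*$ solve $\ell_0(q^*)=\ell_1(q^*)$. Then $L(y,q^*)$ is constant in $y$ and bounds $H(y)$, so
$$L(y,q^*)=H(q^*)=H^*\quad\text{for all }y.\tag{A.1}$$
For symmetric $w$, $q^*=1/2$. We also have
$$\frac{H(c)}{c(1-c)}=E\min\Big\{\frac Uc,\frac{1-U}{1-c}\Big\}=1-\frac{E(c-U)_+}{c}-\frac{E(U-c)_+}{1-c}=1-\lambda.\tag{A.2}$$

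Write $R(\theta)=\sum_iL(y_i,h(x_i,\theta))$ for the objective on the uncontaminated points, and let $r=\inf R$. We call $\alpha+\beta^Tx$ the *index* at $x$, and we let $e$ be the first coordinate vector.

An unbounded sequence has a subsequence on which $\|\theta_s\|\to\infty$, the fitted values at the $x_i$ converge, and
$$\theta_s/\|\theta_s\|\to(a,b),\qquad h(x,\theta_s)\to I\{a+b^Tx>0\}\ \text{ whenever } a+b^Tx\ne0.\tag{A.3}$$

**Lemma 1**

Take any finite set of points in $\mathbb R^p\times[0,1]$, and suppose that $m\geq1$, $0\le j\le m$, and
$$mH(j/m)>\lambda r/(1-\lambda).\tag{A.4}$$
There are a unit vector $v$ and an open interval of values $t$ with the following property. If we add $j$ copies of $((t+1/s)v,1)$ and $m-j$ copies of $((t-1/s)v,0)$, then every solution sequence satisfies $h(zv,\theta_s)\to I\{z>t\}$ for all $z\ne t$.

Some $j$ satisfies (A.4) whenever
$$mH^*>\lambda r/(1-\lambda)+M/2.\tag{A.5}$$

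*Proof.* Let $r_1$ be the least loss on the given points among the steps $I\{v^Tx>t\}$ with no $x_i$ on the boundary. There are finitely many patterns, so $r_1$ is attained for some $v$ and an open interval of $t$.

For any $\theta$, put $h_i=h(x_i,\theta)$ and
$$A_0(u)=\sum_{h_i\ge u}(1-y_i),\qquad A_1(u)=\sum_{h_i<u}y_i.$$
The pattern $I\{h_i\ge u\}$ is that of a step, so $cA_0(u)+(1-c)A_1(u)\ge r_1$. By (A.2),
$$R(\theta)=E\{UA_0(U)+(1-U)A_1(U)\}\ge(1-\lambda)r_1.$$
Hence $r_1\le r/(1-\lambda)$. The best step is a limit of regression functions and has zero loss at the added points. The contaminated infimum is therefore at most $r/(1-\lambda)$.

Let $\mu_s^\pm=h((t\pm1/s)v,\theta_s)$. Suppose that these have subsequential limits $\mu^+\le\mu^-$. The limiting loss at the added points is then
$$j\ell_1(\mu^+)+(m-j)\ell_0(\mu^-)\ge mL(j/m,\mu^+)\ge mH(j/m).$$
By (A.4) the total loss exceeds $r/(1-\lambda)$ by a fixed margin, which is impossible.

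Thus $\mu_s^+-\mu_s^-\ge\delta$ for some $\delta>0$ and all large $s$. Uniform continuity of $g$ gives $v^T\beta_s\to\infty$. Since $\mu_s^+\ge\delta$ and $\mu_s^-\le1-\delta$, the asserted convergence follows.

Finally, choosing $|j/m-q^*|\le1/(2m)$ gives $mH(j/m)\ge mH^*-M/2$. □

**Lemma 2**

If $mM>nH(\bar y)-r$, then $m$ points can be added so that every solution sequence has $\limsup\beta_{s1}/(1+\|\beta_s\|)\le0$. If $w$ is not integrable, one point suffices.

*Proof.* Suppose $M=c$, and add $m$ copies of $(se,0)$. The objective of the index $g^{-1}(\bar y)-e^Tx/\sqrt s$ tends to $nH(\bar y)$. Suppose that $\beta_{s1}\ge\delta(1+\|\beta_s\|)$ along a subsequence, with $\delta>0$. Along a further subsequence, one of two cases holds.

(i) The index at $se/2$ is nonnegative. Then the index at $se$ tends to $\infty$, and the objective is at least $r+mM-o(1)$.

(ii) The index at $se/2$ is negative. Then the index at $x_i$ is at most $(1+\|\beta_s\|)(\|x_i\|-s\delta/2)$, which tends to $-\infty$. The objective is at least $nL(\bar y,0)-o(1)$.

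Both limits exceed $nH(\bar y)$, a contradiction. If $M=1-c$, use $(-se,1)$ and reverse the signs.

Now let $w$ be nonintegrable near 1, and add $(se,\bar y)$. The constant fit $\bar y$ has objective $\sum D(y_i,\bar y)$. In case (i), the loss at the added point tends to $\infty$. In case (ii), the loss at the original points tends to $\lim_{\mu\downarrow0}\sum D(y_i,\mu)$. This exceeds $\sum D(y_i,\bar y)$, because the sum has derivative $n(\mu-\bar y)w(\mu)$. If $w$ is nonintegrable near 0, use $(-se,\bar y)$. □

**Lemma 3**

For any $w$, (2.1) has a minimizer if all responses lie in $(0,1)$. Lemmas 1 and 2 remain true when the added responses 0 and 1 are changed to $\eta$ and $1-\eta$, for sufficiently small $\eta>0$.

*Proof.* Take a minimizing sequence along which the index at each $x_i$ converges in $[-\infty,\infty]$. The vector of finite limits lies in the range of the linear map from $\theta$ to the corresponding indices. After an $o(1)$ correction to the sequence, those indices therefore equal their limits.

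At a point with an infinite limit, the fitted value eventually lies strictly between $y_i$ and the endpoint it approaches, so its loss is strictly below its limit. If such a point existed, the objective would fall below its infimum. Hence all limits are finite and the infimum is attained.

Changing the added responses alters the objective by at most $m\eta$, uniformly in $\theta$. Each contradiction in Lemmas 1 and 2 had a fixed positive margin, so it persists for small $\eta$. □

**Lemma 4**

Let $\theta_s$ be a solution sequence for $m$ added points. Let $\theta_s'$ be a competitor, possibly chosen at random from a finite set. Suppose that, uniformly in $(x,y)$,
$$E\,L(y,h(x,\theta_s'))-L(y,h(x,\theta_s))\le A+o(1).$$
Then $mA\ge\limsup\{R(\theta_s)-ER(\theta_s')\}$. One may always take $A=M$.

*Proof.* The contaminated objective at $\theta_s$ is at most its expected value at $\theta_s'$ plus $o(1)$. Separate the original points from the added ones. □

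We call the limiting contribution of an original point to $R(\theta_s)-ER(\theta_s')$ its *gain*.

**Proof of Theorem 1**

(1) Keep any $n-m$ points. For these, $r\le(n-m)H^*$ by (A.1). Thus (A.5) holds if
$$m>\lambda n+(1-\lambda)M/(2H^*).$$
The last term equals 1 for symmetric $w$.

For least squares, $H(y)=y(1-y)/2$. Take $m=\lfloor n/2\rfloor+1\ge2$ and $j=\lfloor m/2\rfloor$. Then
$$mH(j/m)\ge(m-1/m)/8>(m-1)/8\ge(n-m)/8\ge r,$$
which is (A.4).

Apply Lemma 1. Along the line $\{zv\}$ the original fit is constant or strictly monotone. If it is identically $1/2$, breakdown occurs at every $z\ne t$. Otherwise choose $t$ so that the original fit at $tv$ differs from $1/2$. The farther endpoint is then the same on both sides of $t$ nearby, and the contaminated fit tends to it on one side.

(2) First let every $y_i=1/2$, and replace $m<\lambda(n-p)$ points. By (A.1), the constant $1/2$ has objective $nH^*$. Along a subsequence satisfying (A.3), all but at most $p$ retained points have limiting loss $L(1/2,0)=L(1/2,1)=1/4$. The others have loss at least $H^*$. But
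$$(n-m-p)/4+pH^*-nH^*=\{\lambda(n-p)-m\}/4>0,$$
so no solution sequence is unbounded. There are finitely many such $m$, and the strict inequalities persist when the $y_i$ are changed slightly. □

**Proof of Theorem 2**

The first statement is in Lemma 2. For integrable $w$, Lemmas 1 and 2 give
$$m_\infty\le\frac{\lambda}{1-\lambda}\frac r{H^*}+\frac M{2H^*}+1,\qquad m_0\le\frac{nH^*-r}{M}+1.$$
Multiply by $(1-\lambda)/\lambda$ and $M/H^*$, respectively, and add. The terms in $r$ cancel, which proves (4.1). For least squares the two bounds read $m_\infty\le8r+3$ and $4m_0\le n-8r+4$. □

**Proof of Theorem 3**

By shifting $\alpha$, assume that $g(0)=1/2$.

*Construction.* Choose $u_1,\ldots,u_N$ orthogonal to $e$, of norm at most 1, so that the vectors $u_j\pm e$ are linearly independent for any $p$ distinct indices and any choice of signs. Each determinant is a nonzero polynomial in the $u_j$, so a generic choice works. For $p=1$, take $u_j=0$.

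By compactness there is a $\kappa\in(0,1)$ such that, for every $b\neq0$, all but at most $p-1$ indices satisfy
$$|b^T(u_j\pm e)|\ge\kappa\|b\|\quad\text{for both signs}.\tag{A.6}$$

The *ideal sample* has $N$ outer pairs
$$(K^j(u_j+e),\,1),\qquad(K^j(u_j-e),\,0),\qquad j=1,\ldots,N,$$
and $k$ inner points with response $1/2$. The inner points lie in the unit ball, with at most $2p$ on any hyperplane. Let $R^\circ$ be the objective for this sample. Take $K>2/\kappa$ so large that, for all $y$,
$$|L(y,g(z))-H^*|\le1/n\quad\text{if }|z|\le2/\sqrt K,\tag{A.7}$$
$$|L(y,g(z))-L(y,I\{z>0\})|\le1/n\quad\text{if }|z|\ge(\kappa K-1)/\sqrt K.\tag{A.8}$$

For the first version of the actual sample, take distinct inner points and set $y_i=g(e^Tx_i/\sqrt K)$. These responses tend to the ideal ones as $K\to\infty$. For the binary version, take the inner points in coincident pairs with responses 0 and 1, with at most one point left over. In either version $|R-R^\circ|\le1$ everywhere for large $K$. We may therefore compute gains from $R^\circ$, with total error at most 2.

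*Explosion.* Let a solution sequence satisfy (A.3). Put $d=\max(|a|,\|b\|)$ and $T=d/\|b\|\in[1,\infty]$, and use the competitor
$$\theta_s'=\theta_s/(d\sqrt K\,\|\theta_s\|).$$
For large $s$, its value at every $x$ lies between $1/2$ and $h(x,\theta_s)$. In passing to it, one of $\ell_0,\ell_1$ does not increase, and the other is at most $\ell_0(1/2)=\ell_1(1/2)=H^*$. Hence Lemma 4 applies with $A=H^*$.

The index of the competitor tends to $z(x)=(a+b^Tx)/(d\sqrt K)$. We consider four groups of points.

(a) At an inner point, $|z|\le2/\sqrt K$. If $z\ne0$, the gain is at least $1/4-H^*-1/n=\lambda/4-1/n$. At most $2p$ inner points have $z=0$, and each of them gains at least $-1/n$.

(b) If $2K^j<T$, then $|b^Tx|<|a|=d$ at both points of pair $j$. Their fitted values tend to the same endpoint, with total loss $1/2\geq2H^*$. By (A.7), the pair gains at least $-2/n$.

(c) If $K^j\ge KT$ and (A.6) holds, then $|z|\ge(\kappa K-1)/\sqrt K$ at both points. By (A.8), the pair gains at least $-2/n$.

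(d) Any other pair either violates (A.6) or has $T/2\le K^j<KT$. There are at most $p+1$ such pairs, and each gains at least $-1$.

Summing gives $m_\infty H^*\ge k\lambda/4-C$. Since $H^*=(1-\lambda)/4$, this is the first assertion.

*Implosion.* Pass to a subsequence on which $\beta_{s1}/(1+\|\beta_s\|)$ has a nonpositive limit. We may assume either that $\theta_s$ converges, with limiting $\beta_1\le0$, or that (A.3) holds, with $b_1\le0$.

For an outer pair, let $\mu^+$ and $\mu^-$ be the limiting fitted values at the ideal responses 1 and 0. In the convergent case, $\mu^+\le\mu^-$. Under (A.3) the same holds unless $a+b^Tx$ vanishes at both points, which can happen only in group (d). Whenever $\mu^+\le\mu^-$, the loss of the pair is
$$\ell_1(\mu^+)+\ell_0(\mu^-)\ge2L(1/2,\mu^+)\ge2H^*.$$
Each inner point has loss at least $H^*$. Thus $\lim R^\circ(\theta_s)\ge nH^*-C$.

By (A.7) and (A.8), the competitor $g(e^Tx/\sqrt K)$ has $R^\circ\le kH^*+1$. Lemma 4 with $A=M$ gives $m_0M\ge2NH^*-C$. □

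**Proof of Corollary 1**

The nonintegrable case follows from Theorem 2. For any integrable $w$, put $m=\min(m_\infty,m_0)$. Then (4.1) gives $m(1/\lambda+M/H^*)\le n+m+C$, so
$$B(w)\le(1/\lambda+M/H^*)^{-1}.\tag{A.9}$$
For symmetric $w$, the right side is $\lambda(1-\lambda)/(1+\lambda)$. Equality follows from Theorem 3 on choosing $k$ and $N$ with $\lambda k/(1-\lambda)=(1-\lambda)N+O(1)$. The derivative of $\lambda(1-\lambda)/(1+\lambda)$ has the sign of $1-2\lambda-\lambda^2$, which locates the maximum. □

**Proof of Theorem 4**

*Upper bound.* We may assume that $w$ is integrable. Replacing $w(u)$ by $w(1-u)$ preserves $\lambda$, $M$, and $H^*$, so in bounding (A.9) we may also assume $q^*\ge c$.

Concavity gives $H(c)\ge cH^*/q^*$. By (A.2), this says $H^*/(1-\lambda)\le(1-c)q^*$. Also $H^*<L(q^*,1)=c(1-q^*)$. Adding these inequalities,
$$H^*\Big(1+\frac1{1-\lambda}\Big)<(1-c)q^*+c(1-q^*)\le M.$$
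Therefore
$$\frac1\lambda+\frac M{H^*}>1+\frac1\lambda+\frac1{1-\lambda}\ge5,$$
and (A.9) gives $B(w)<1/5$.

*Construction for $p=1$.* Fix $0<\eta<1/12$. Choose nondegenerate compact intervals $I_1<I_2$ with $|g-1/3|\le\eta$ on $I_1$ and $g\ge1-\eta$ on $I_2$. Let $J$ be their convex hull, and let $t_0=\max I_1$.

Spread $\lfloor n/2\rfloor$ points evenly over $I_1$, with ideal response $1/3$. Spread the rest evenly over $I_2$, with ideal response 1. For the actual sample, take $y_i=g(x_i)$. For the binary version, instead group the points of $I_1$ in coincident triples with responses $0,0,1$, leaving at most two over. For large $n$, either version has $|R-R^\circ|\le\eta n$, so we again compute gains from the ideal responses.

Choose $\gamma>0$ so that, for all large $n$, every interval of length $4\gamma$ contains at most $\eta n$ design points. Let $F_t$ be the regression function with $F_t(t)=1/2$ and $F_t(t+\gamma)=3/4$. Put $\zeta=\min\{\eta,F_0(-|J|-2\gamma)\}$. Then
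$$F_t(x)\ge\zeta\quad\text{whenever } t\le\max J+\gamma\ \text{ and }\ x\ge\min J-\gamma.$$

Take continuous densities $w_1$ and $w_2$ supported in $(0,\zeta)$ and $(2/3-\eta,\,2/3+\eta)$, respectively, and let
$$w=(1-\eta)\big(\tfrac14w_1+\tfrac34w_2\big)+\eta.$$
This $w$ is positive and continuous, and it does not depend on $n$.

From here on, losses per point are stated up to $O(\eta)$ and totals up to $O(\eta n)$, with absolute implied constants and $n$ large. We have $M=1/2$, $H(2/3)=1/6$, and the following values:

| | $\mu=0$ | $\zeta\le\mu\le1/2$ | $\mu\ge3/4$ |
|---|---|---|---|
| $\ell_0(\mu)$ | 0 | 0 | 1/2 |
| $\ell_1(\mu)$ | 1/2 | 1/4 | 0 |

Suppose that $m$ added points cause breakdown. Pass to a subsequence that exhibits the breakdown and on which the fitted values converge to limits $\mu_i$. In the case of explosion, arrange also that (A.3) holds.

*Case 1: the $\mu_i$ are nonincreasing in $x_i$.* The ideal responses and the numbers $\ell_1(\mu_i)-\ell_0(\mu_i)$ are both nondecreasing in $x_i$. Chebyshev's sum inequality gives
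$$\lim R^\circ(\theta_s)\ge\sum_iL(2/3,\mu_i)\ge nH(2/3)=n/6.$$
The competitor $F_{t_0}$ has loss $1/12$ per point on $I_1$ and 0 on $I_2$, apart from at most $\eta n$ points. Its total is $n/24$. Lemma 4 with $A=M$ gives $m/2\ge n/8$.

This case covers implosion, by uniform continuity of $g$. It also covers explosion unless $b>0$ and $-a/b\in J$.

*Case 2: (A.3) holds with $b>0$ and $t=-a/b\in J$.* The fit tends to 0 uniformly on $x\le t-\gamma$, and to 1 uniformly on $x\ge t+\gamma$. Use the random competitor
$$F'=F_{t-2\gamma}\ \text{ with probability }\tfrac13,\qquad F''=F_{\max(t,t_0)+\gamma}\ \text{ with probability }\tfrac23.$$
We claim that Lemma 4 applies with $A=1/6$. Since $L$ is affine in $y$, it suffices to check $y=0$ and $y=1$.

For $y=0$ and $x\le t+\gamma$, we have $F''(x)\le1/2$, so the expected loss is at most $\frac13\cdot\frac12$. For $y=1$ and $x\ge t-\gamma$, we have $F'(x)\ge3/4$ and $F''(x)\ge\zeta$, so it is at most $\frac23\cdot\frac14$. For the remaining $x$, in either case, the loss of $\theta_s$ tends uniformly to its largest possible value for that $y$. This proves the claim.

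Now disregard the at most $2\eta n$ design points within $2\gamma$ of $t$ or $t_0$. The gains at the others are as follows.

(a) To the left of $t$, the limiting loss is $y/2$ and both competitors have loss $y/4$. The gain is $y/4$.

(b) If $t<x<t_0$, then $y=1/3$, and the gain is $\frac13-(\frac13\cdot\frac13+\frac23\cdot\frac1{12})=\frac16$.

(c) To the right of both $t$ and $t_0$, the gain is 0.

Thus each such point of $I_1$ gains at least $1/12$, and each such point of $I_2$ gains at least 0. Lemma 4 gives $m/6\ge n/24$.

In both cases $m\ge n/4-O(\eta n)$. Hence $B(w)\ge1/5-O(\eta)$, and $\eta$ is arbitrary. □

**Proof of Theorem 5**

The two estimates exist by Lemma 3. Add $m\le n-3$ points. At $\theta=0$ the binomial objective is bounded uniformly over the added points. At each original point, the loss tends to $\infty$ as the index tends to $\pm\infty$. The indices of the first estimate at two distinct original points are therefore bounded, and so is $(\hat\alpha^{(1)},\hat\beta^{(1)})$.

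Since $m<n$, the median of the design points and $S$ are bounded. At least $(n+m)/2>m+1$ points lie within $S$ of the median, so at least two original points do. Hence $S$ is also bounded away from 0. Two of the three numbers defining $\tilde\beta$ are thus bounded, and so are $\tilde\beta$ and $\tilde\alpha$.

If also $m<m_0$, then $\hat\beta^{(2)}$ has a positive lower bound. So does $\operatorname{sgn}(\hat\beta^{(2)})/S$, and therefore so does $\tilde\beta$.

Finally, the exactly fitted samples of Theorem 3 with $k\in\{1,2\}$ have $m_0\ge(1-\lambda)n/2-C$. This gives the stated breakdown point. □
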